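\documentclass[11pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Chat}{\widehat{\mathbb C}}
\newcommand{\RR}{\mathcal R}
\newcommand{\Kell}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\weakto}{\stackrel{*}{\rightharpoonup}}

\title{Pole rigidity for the exponential on infinite sectors\\ by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
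\maketitle

\begin{abstract}
Xue and Zhang proved that, on a fixed infinite sector of opening less than $\pi$, all root-optimal sequences of rational approximants to the exponential have the same limiting pole distribution after scaling by the degree. We give a short proof of their theorem for the full range of openings, including the half-line. The approximant, the target and the error give rise to three subharmonic functions, each bounded by the larger of the other two. These can be glued into one subharmonic function, and the maximum principle then shows that the Green potential of the poles asymptotically dominates the equilibrium potential. A comparison of masses identifies the limit. We also construct the supporting arc directly, as a radial graph. The Gonchar--Rakhmanov theorem is needed only to know that best approximants are root-optimal.
\end{abstract}

\section{Introduction}

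An accurate rational approximant cannot place its poles at will. For the exponential on an infinite sector, Xue and Zhang \cite{XZ} showed that reaching the optimal geometric rate already fixes the asymptotic distribution of the poles. How much machinery does this implication require? We show that, once the equilibrium potential is written down, it follows from the maximum principle.

Let $\Chat$ be the Riemann sphere, and consider the closed sector
\[
 \Sigma_\beta=\{re^{it}:r\ge0,\ |t|\le\beta/2\}\cup\{\infty\},\qquad 0\le\beta<\pi .
\]
For $h>0$ the target is $f_h(z)=e^{-hz}$, with $f_h(\infty)=0$. We denote by $\RR_n(\Sigma_\beta)$ the rational functions of type at most $(n,n)$ that have no pole in $\Sigma_\beta$, and by $\|\cdot\|$ the supremum norm on $\Sigma_\beta$. The best error is
\[
 \eps_n(\beta;h)=\inf_{r\in\RR_n(\Sigma_\beta)}\|f_h-r\| .
\]

\subsection{The classical rate and the pole law}

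Gonchar and Rakhmanov \cite{GR} found the limit of $\eps_n(\beta;h)^{1/n}$. We use the parameterization of that limit given in \cite{XZ}. Let $\mathsf P_\eta$ be the Ferrers function of degree $\eta=(\pi-\beta)/(2\pi)$, and let $m=m_\beta$ be the unique root in $(1/2,1)$ of $\mathsf P_\eta(1-2m)=0$. With $\Kell(m)=\int_0^{\pi/2}(1-m\sin^2t)^{-1/2}\,dt$, put
\begin{equation}\label{eq:rho}
 \ell=\frac\pi2\,\frac{\Kell(1-m_\beta)}{\Kell(m_\beta)},\qquad \rho_\beta=e^{-2\ell}.
\end{equation}
A sequence $r_n\in\RR_n(\Sigma_\beta)$ is \emph{root-optimal} when $\|f_h-r_n\|^{1/n}\to\rho_\beta$. The result to be proved is \cite[Theorem~1.1]{XZ}.

\begin{theorem}[Pole rigidity]\label{thm:main}
Let $0\le\beta<\pi$. There is a probability measure $\nu_\beta$, whose support is a compact analytic arc $\Gamma_\beta\subset\C\setminus\Sigma_\beta$, such that for every $h>0$ and every root-optimal sequence $r_n\in\RR_n(\Sigma_\beta)$,
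\begin{equation}\label{eq:main}
 \frac1n\sum_{p\text{ a pole of }r_n}\delta_{hp/n}\weakto\nu_\beta .
\end{equation}
Here $r_n$ is taken in lowest terms, poles are repeated according to multiplicity, and the convergence is weak convergence on $\Chat$. Thus no mass escapes to the sector or to infinity. The measure $\nu_\beta$ is the unit Green equilibrium charge in the field $\frac12\Rea z$ constructed in Proposition~\ref{prop:equilibrium}. Every sequence of best approximants is root-optimal, and therefore satisfies \eqref{eq:main}.
\end{theorem}

Remark~\ref{rem:same} checks that $\nu_\beta$ is the measure that \cite{XZ} defines as a push-forward under $z=-u^{2-\beta/\pi}$.

\subsection{What is borrowed and what is simplified}

The weighted equilibrium problem, its symmetry condition (the \emph{S-property}) and its solution by elliptic integrals are due to Gonchar and Rakhmanov \cite{GR}. Stahl and Schmelzer \cite{SS} announced the pole law for the half-line. Baratchart, Stahl and Yattselev \cite{BSY} proved a pole law for root-optimal approximants to a fixed function with branch points, using Hankel operators and fine potential theory on Riemann surfaces. That theorem does not cover the present target, which varies with $n$ after scaling.

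The proof in \cite{XZ}, the only earlier one we know for Theorem~\ref{thm:main}, first shows that almost all of the degree is used and that the poles avoid the boundary. It then assumes a wrong limit and estimates a Hermite integral in two incompatible ways. This requires a perturbation with a unique minimizer, reflected measures, mirror polynomials, an adapted interpolation table and a phase correction. Our proof uses none of these steps, and it does not rely on any lemma of \cite{XZ}.

Two of our ideas have precedents. Suetin \cite{Suetin}, following work of Nuttall and Stahl, proved Stahl's theorem on Pad\'e approximants for a generic class of algebraic functions by continuing the remainder through the S-curve and applying the maximum principle. This is the closest argument to ours. Turning a linear relation among holomorphic functions into inequalities among subharmonic limits is a method of Eremenko and Sodin in value distribution theory; see \cite{Eremenko}. What we add is the gluing formula of Lemma~\ref{lem:glue}. It accommodates the external field and the uncharged parts of the contour, and it needs no interpolation conditions.

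For the equilibrium itself, we take from \cite[Lemmas~3.1--3.3]{XZ} the Ferrers equation and a first-order differential identity. There the identity is derived from a Stieltjes integral. We use it as the definition and integrate it along rays, which replaces the analysis of critical trajectories by a monotonicity argument in one variable. The identity expresses a weighted equilibrium potential through an unweighted one, in the spirit of the formula of Buyarov and Rakhmanov \cite{BR} on the real line.

\subsection{By-products and organization}

The central estimate, Theorem~\ref{thm:domination}, assumes the accuracy $\rho_\beta^{\,n+o(n)}$ but no bound on the degree. Full use of the degree, localization of the poles and the lower bound for the optimal rate all follow from it.

Section~\ref{sec:setup} fixes the scaling and lists the standard tools. Section~\ref{sec:equilibrium} constructs $\nu_\beta$. Section~\ref{sec:rigidity} proves Theorem~\ref{thm:main}, and Section~\ref{sec:consequences} records the by-products.

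\section{Degree scaling and the potential-theoretic setting}\label{sec:setup}

We fix $\beta\in[0,\pi)$ and write
\[
 D=\C\setminus\Sigma_\beta,\qquad \gamma=2-\beta/\pi,\qquad \varphi(z)=\tfrac12\Rea z .
\]
The domain $D$ is simply connected. Let $g$ be its Green function. For a finite positive measure $\mu$ on $D$, the Green potential $G^\mu=\int g(\cdot,t)\,d\mu(t)$ satisfies $-\Delta G^\mu=2\pi\mu$. The mass of $\mu$ is denoted by $|\mu|$.

Given $r_n\in\RR_n(\Sigma_\beta)$, set $R_n(z)=r_n(nz/h)$. Dilations preserve the sector, so $R_n\in\RR_n(\Sigma_\beta)$ and $\|e^{-nz}-R_n\|=\|f_h-r_n\|$. The measure on the left of \eqref{eq:main} is
\begin{equation}\label{eq:mun}
 \mu_n=\frac1n\sum_{p\text{ a pole of }R_n}\delta_p .
\end{equation}
It lives on $D$, and $|\mu_n|\le1$.

We count the constant $-\infty$ as subharmonic. Besides the Riesz decomposition and the two-constants theorem, we use the following two facts \cite[Theorems~3.4.3 and 3.6.9]{Ransford}.
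\begin{itemize}
\item[(P1)] If subharmonic functions $v_n$ are locally uniformly bounded above, then the upper semicontinuous regularization $(\limsup v_n)^*$ is subharmonic.
\item[(P2)] Let $v$ be subharmonic and bounded above in a domain with nonpolar boundary. If $\limsup v\le0$ at all but finitely many points of the boundary in $\Chat$, then $v\le0$.
\end{itemize}

\section{The sector equilibrium as a radial graph}\label{sec:equilibrium}

The construction takes place in the strip
\[
 \Pi=\{w=x+iy:|y|<\gamma\pi/2\},
\]
which $z=-\sigma e^w$ maps conformally onto $D$ for every $\sigma>0$. Horizontal lines correspond to rays. We define a harmonic function $H$ by an integral, locate its zero on each horizontal line, and obtain the charge from the resulting arc. The scale $\sigma$ is chosen last.

\subsection{The scalar parameter and two primitives}

We first check that $m_\beta$ is well defined, by the argument of \cite[Lemma~3.1]{XZ}. In the expansion
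\[
 \mathsf P_\eta(1-2m)={}_2F_1(-\eta,1+\eta;1;m)=1-\sum_{j\ge1}c_jm^j,
\]
all $c_j$ are positive and $c_j\sim\sin(\pi\eta)/(\pi j)$. The function therefore decreases from $1$ to $-\infty$ on $[0,1)$ and has exactly one zero $m$ there. Write
\[
 m=\sin^2(\theta/2),\quad 0<\theta<\pi,\qquad \alpha=\gamma\theta/2 .
\]

The only zeros of $\cosh(2w/\gamma)-\cos\theta$ in $\overline\Pi$ are simple zeros at $\pm i\alpha$. Remove from $\Pi$ the two slits $L_\pm=\{x\pm i\alpha:x\ge0\}$. On the remaining simply connected domain $\Pi'$, define
\begin{equation}\label{eq:k}
 k(w)=\frac{\pi}{\sqrt2\,\gamma\,\Kell(m)}\,\bigl(\cosh(2w/\gamma)-\cos\theta\bigr)^{-1/2},
\end{equation}
with the branch that is positive on the real axis. This function is also positive inside the segment $J=[-i\alpha,i\alpha]$. It is purely imaginary on $\partial\Pi$, and it decays exponentially as $|x|\to\infty$.

\begin{lemma}[Three periods]\label{lem:periods}
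We have
\begin{equation}\label{eq:periods}
 \int_{-\alpha}^{\alpha}k(iy)\,dy=\pi,\qquad
 \int_{-\alpha}^{\alpha}e^{-iy}k(iy)\,dy=0,\qquad
 \int_0^\infty k(x)\,dx=\ell .
\end{equation}
Moreover $\pi/2<\alpha<\pi-\beta/2$ and $m>1/2$.
\end{lemma}

\begin{proof}
The substitutions $\sin(t/2)=\sqrt m\sin\psi$ and $\sinh(t/2)=\cot\psi$ give, respectively,
\[
 \int_0^\theta\frac{dt}{\sqrt{\cos t-\cos\theta}}=\sqrt2\,\Kell(m),\qquad
 \int_0^\infty\frac{dt}{\sqrt{\cosh t-\cos\theta}}=\sqrt2\,\Kell(1-m).
\]
These are the first and third identities. Since $\eta+\frac12=\gamma/2$, the Mehler--Dirichlet formula \cite[Eq.~14.12.1]{DLMF} reads
\[
 \mathsf P_\eta(\cos\theta)=\frac{\sqrt2}{\pi}\int_0^\theta\frac{\cos(\gamma t/2)}{\sqrt{\cos t-\cos\theta}}\,dt .
\]
The left side vanishes and $k(iy)$ is even, so the second identity holds. It forces $\cos y$ to change sign on $(0,\alpha)$. Hence $\theta\ge\alpha>\pi/2$, and $m>1/2$. Finally, $\alpha<\gamma\pi/2=\pi-\beta/2$.
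\end{proof}

On $\Pi'$ put
\begin{equation}\label{eq:T}
 \omega(w)=\int_{i\alpha}^wk(t)\,dt,\qquad
 T(w)=\int_{i\alpha}^w(e^{w-t}-1)k(t)\,dt,\qquad H=\Rea T .
\end{equation}
These functions extend continuously to $\partial\Pi$, to $\pm i\alpha$, and to each side of the slits. Differentiation gives $T'-T=\omega$, and hence
\begin{equation}\label{eq:ode}
 \partial_x(e^{-x}H)=e^{-x}\Rea\omega .
\end{equation}
Because $k(\overline w)=\overline{k(w)}$, the first two identities in \eqref{eq:periods} give
\[
 \omega(w)=\overline{\omega(\overline w)}-i\pi,\qquad T(w)=\overline{T(\overline w)}+i\pi .
\]
Thus $\Rea\omega$ and $H$ are even in $y$, and $T(-i\alpha)=i\pi$. The integrals in \eqref{eq:T} start at the branch point, so continuation across $L_+$ turns $\omega$ and $T$ into $-\omega$ and $-T$. By symmetry, $\Rea\omega$ and $H$ continue across either slit as their own negatives.

\begin{lemma}[The unweighted potential]\label{lem:U}
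Let $U=\Rea\omega$ in the half-strip $\{x>0,\ |y|<\alpha\}$, and $U=-\Rea\omega$ in the rest of $\Pi'$. Then $U$ extends to a bounded continuous function on $\overline\Pi$ that is harmonic and positive in $\Pi\setminus J$. It equals $\ell$ on $\partial\Pi$ and tends uniformly to $\ell$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
The change of sign makes $U$ harmonic across the slits. On $J$ the differential $k\,dw$ is imaginary, so $U=0$ there. On the real axis, $U(x)=\int_0^{|x|}k(t)\,dt\to\ell$. As $|\nabla U|=|k|\to0$, the same limit holds uniformly in $y$. On each boundary line $k\,dw$ is imaginary, so $U$ is constant there, and the constant must be $\ell$. The minimum principle gives $U>0$ off $J$.
\end{proof}

\subsection{The arc and its positive charge}

By \eqref{eq:ode}, the positivity of $U$ makes $e^{-x}H$ monotone on each horizontal line in the left half of the strip. This determines the arc; see Figure~\ref{fig:strip}.

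\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.8]
\fill[gray!15] (0,1.3) .. controls (-1.1,.9) and (-1.5,.4) .. (-1.5,0) .. controls (-1.5,-.4) and (-1.1,-.9) .. (0,-1.3) -- (4.5,-1.3) -- (4.5,1.3) -- cycle;
\draw (-4.5,2.1)--(4.5,2.1) node[right] {$y=\gamma\pi/2$};
\draw (-4.5,-2.1)--(4.5,-2.1) node[right] {$y=-\gamma\pi/2$};
\draw[line width=1.1pt] (0,1.3) .. controls (-1.1,.9) and (-1.5,.4) .. (-1.5,0) .. controls (-1.5,-.4) and (-1.1,-.9) .. (0,-1.3);
\draw[dashed] (0,1.3)--(4.5,1.3) node[right] {$L_+$};
\draw[dashed] (0,-1.3)--(4.5,-1.3) node[right] {$L_-$};
\draw[dotted] (0,-1.3)--(0,1.3);
\fill (0,1.3) circle (1.7pt) node[above] {$i\alpha$};
\fill (0,-1.3) circle (1.7pt) node[below] {$-i\alpha$};
\node at (-1.9,0) {$\Gamma$}; \node at (.3,0) {$J$}; \node at (2.5,0) {$\Omega$};
\end{tikzpicture}
\caption{Schematic picture in the strip. The charge lies on $\Gamma$, and the shaded region is $\Omega$. The edges of the strip correspond to the boundary of the sector.}\label{fig:strip}
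\end{figure}

\begin{lemma}[One zero on each line]\label{lem:arc}
For $|y|<\alpha$ there is a number $\xi(y)<0$ such that $H(x+iy)$ is positive for $x<\xi(y)$ and negative for $\xi(y)<x\le0$. With $\xi(\pm\alpha)=0$, the set $\Gamma=\{\xi(y)+iy:|y|\le\alpha\}$ is a compact analytic arc, and $|dT|/\pi$ is a probability measure on it with full support. Also, $H\to\ell$ uniformly as $x\to-\infty$.
\end{lemma}

\begin{proof}
For $x<0$ we have $\Rea\omega=-U$, so \eqref{eq:ode} gives
\begin{equation}\label{eq:left}
 e^{-x}H(x+iy)=H(iy)+\int_x^0e^{-t}U(t+iy)\,dt .
\end{equation}
Lemma~\ref{lem:U} now shows that $H\to\ell$ as $x\to-\infty$, and that the right side of \eqref{eq:left} decreases strictly from $+\infty$ to $H(iy)$ as $x$ increases to $0$. For $0\le y<\alpha$,
\[
 H(iy)=-\int_y^\alpha\sin(t-y)\,k(it)\,dt<0,
\]
because $\alpha<\pi$. Since $H$ is even in $y$, this gives a unique zero $\xi(y)<0$ for each $|y|<\alpha$, with the stated signs. At this zero $\partial_xH=-U\ne0$, so $\xi$ is real analytic. By \eqref{eq:left}, $H(x\pm i\alpha)>0$ for every $x<0$. Hence $\xi(y)\to0$ as $y\to\pm\alpha$.

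Near $i\alpha$, the function $T$ is $(w-i\alpha)^{3/2}$ times a nonvanishing holomorphic function. So $T^2=\tau^3$ for a local conformal coordinate $\tau$, and the set $\{H=0\}=\{\tau^3\le0\}$ consists of three segments issuing from $\tau=0$. The end of $\Gamma$ runs along one of them. Thus $\Gamma$ is analytic at this endpoint and, by symmetry, at the other.

Between the endpoints of $\Gamma$, the function $T$ is imaginary and $T'\ne0$. It therefore moves monotonically from $T(i\alpha)=0$ to $T(-i\alpha)=i\pi$, and $\int_\Gamma|dT|=\pi$.
\end{proof}

Let $\Omega=\{x+iy:|y|<\alpha,\ x>\xi(y)\}$, and fix the scale by
\begin{equation}\label{eq:sigma}
 \sigma=\frac{2}{|\cos\alpha|}\int_0^\infty e^{-t}U(t+i\alpha)\,dt>0 .
\end{equation}
We transport everything to $D$ by $z=-\sigma e^w$ and keep the same letters. The image of $\Gamma$ is the arc $\Gamma_\beta$, with endpoints $a_\pm=-\sigma e^{\pm i\alpha}$. The image of the measure $|dT|/\pi$ is $\nu=\nu_\beta$. The next proposition contains all that the rigidity proof needs to know about them.

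\begin{proposition}[The equilibrium charge]\label{prop:equilibrium}
Put $G=G^\nu$ and $P=G+\varphi-\ell$.
\begin{itemize}
\item[(a)] The boundary of $\Omega$ in $\C$ consists of $\Gamma$ and the two rays $\{ta_\pm:t\ge1\}$. The closure of $\Omega$ in $\C$ lies in $D$, and $\Rea z\ge-\sigma$ outside $\Omega$.
\item[(b)] The potential $G$ is continuous and tends to zero at $\partial D$ and at infinity.
\item[(c)] We have $P=0$ on $\Gamma$, and $P>0$ on the two rays except at $a_\pm$.
\item[(d)] Near each point of $\Gamma\setminus\{a_\pm\}$ we have $P=-|H|$, where $H$ is harmonic, $H<0$ in $\Omega$, and $H\ge0$ outside $\Omega$.
\end{itemize}
\end{proposition}

\begin{proof}
A point outside $\Omega$ has $|z|\le\sigma$ or $|\arg(-z)|\ge\alpha$. So (a) follows from $\pi/2<\alpha<\pi-\beta/2$.

For the other assertions we return to the strip, where $\varphi=-\frac\sigma2e^x\cos y$. We \emph{define}
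\[
 P=H\ \text{ in }\Omega,\qquad P=-H\ \text{ elsewhere},\qquad G=P+\ell-\varphi,
\]
and prove that this $G$ is the Green potential of $\nu$.

\emph{Signs.} Since $H$ changes sign across the slits and vanishes on $\Gamma$, the function $P$ is continuous on $\overline\Pi$, harmonic in $\Pi\setminus\Gamma$, and zero on $\Gamma$. Lemma~\ref{lem:arc} gives (d). On the set where $x>0$ or $|y|\ge\alpha$, the signs in the definitions of $P$ and $U$ agree. There \eqref{eq:ode} becomes
\begin{equation}\label{eq:right}
 \partial_x(e^{-x}P)=e^{-x}U .
\end{equation}
Integrating from $\pm i\alpha$ along the slits proves (c).

\emph{Boundary values.} Integrating \eqref{eq:right} to $x=+\infty$ gives, on the same set,
\[
 P(w)=e^xq(y)-\int_0^\infty e^{-t}U(w+t)\,dt
\]
for some even continuous function $q$. For $x>0$ both $P$ and the integral are harmonic. Hence $q''+q=0$, and $q$ is a multiple of $\cos y$. At $w=i\alpha$ we have $P=0$ and $\cos\alpha<0$, so \eqref{eq:sigma} gives $q(y)=-\frac\sigma2\cos y$. Therefore
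\[
 G(w)=\int_0^\infty e^{-t}\bigl(\ell-U(w+t)\bigr)\,dt\qquad(x>0\ \text{ or }\ |y|\ge\alpha).
\]
By Lemma~\ref{lem:U}, $G$ vanishes on $\partial\Pi$ and tends to zero as $x\to+\infty$. As $x\to-\infty$ we have $P=-H\to-\ell$ and $\varphi\to0$, so again $G\to0$. This proves (b).

\emph{The Riesz measure.} The function $G$ is harmonic off $\Gamma$. Along the open arc, (d) gives
\[
 -\Delta G=\Delta|H|=2|\nabla H|\,|dw|=2|dT| .
\]
Being continuous, $G$ is superharmonic at the two endpoints as well, and its Riesz measure has no atoms there. That measure is thus $|dT|/\pi$. Since $G$ has zero boundary values, it is the Green potential of this measure. Conformal invariance gives $G=G^\nu$ in $D$.
\end{proof}

Part (c) says that $\nu$ is the equilibrium measure of the contour $\partial\Omega$ in the field $\varphi$, with level $\ell$. Part (d) contains the S-property, since both one-sided normal derivatives of $P$ on $\Gamma$ equal $-|\nabla H|$.

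\begin{remark}[Agreement with the charge of Xue and Zhang]\label{rem:same}
The charge in \cite[Section~3]{XZ} lives in the plane of $u=(-z)^{1/\gamma}$. It is $|d\widetilde T|/\pi$ on the arc of $\{\Rea\widetilde T=0\}$ that joins the points $\sqrt\Lambda e^{\pm i\theta/2}$ through the positive axis. By \cite[Lemma~3.3]{XZ}, the function $\widetilde T$ vanishes at the upper point, and $u\widetilde T'-\gamma\widetilde T$ is a positive multiple of
\[
 \int_{\sqrt\Lambda e^{i\theta/2}}^u\bigl(s^4-2\Lambda s^2\cos\theta+\Lambda^2\bigr)^{-1/2}\,ds .
\]
The substitution $u=\sqrt\Lambda e^{w/\gamma}$ turns this into $\partial_w\widetilde T-\widetilde T=c\,\omega$ with $c>0$. Hence $\widetilde T=cT$, and unit mass gives $c=1$. So the two charges coincide in the strip. Both constructions make $G+\varphi$ constant on $\Gamma$, where $\Rea e^w$ is not constant. The scales therefore agree too: $\Lambda^{\gamma/2}=\sigma$.
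\end{remark}

\subsection{The classical root factor}

This subsection serves only the last sentence of Theorem~\ref{thm:main}. We quote a special case of \cite[Theorem~1]{GR}, in its form for a rectifiable arc; see also \cite[Theorem~4.2]{Schmelzer}. Gonchar and Rakhmanov state it for the condenser charge formed by $\lambda$ and its balayage onto $E$. Up to an additive constant, the logarithmic potential of that charge is the Green potential used here.

\begin{theorem}[Gonchar--Rakhmanov]\label{thm:GR}
Let $E\subset\Chat$ be a nondegenerate continuum with connected complement, let $F\subset\C\setminus E$ be a compact rectifiable arc, and let $\Phi$ be holomorphic near $F$. Let $\lambda$ be a probability measure whose support is an analytic subarc of $F$, and let $W$ be the sum of $\frac12\Rea\Phi$ and the Green potential of $\lambda$ in $\Chat\setminus E$. Suppose that $W=\ell_0$ on $\supp\lambda$, that $W\ge\ell_0$ on $F$, and that the two one-sided normal derivatives of $W$ agree at the interior points of $\supp\lambda$. Then the uniform distance on $E$ from
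\[
 \int_F\frac{e^{-n\Phi(t)}}{t-z}\,dt
\]
to the rational functions of type at most $(n,n)$ has $n$th-root limit $e^{-2\ell_0}$.
\end{theorem}

\begin{corollary}[The optimal rate]\label{cor:rate}
For $0\le\beta<\pi$ and $h>0$, we have $\eps_n(\beta;h)^{1/n}\to\rho_\beta$.
\end{corollary}

\begin{proof}
By Section~\ref{sec:setup}, we may take $e^{-nz}$ as the target. The rays of $\partial\Omega$ have arguments $\pm(\pi-\alpha)$, and $\beta/2<\pi-\alpha<\pi/2$. So $\partial\Omega$ has positive distance from the sector and, with the appropriate orientation,
\[
 e^{-nz}=\frac1{2\pi i}\int_{\partial\Omega}\frac{e^{-nt}}{t-z}\,dt,\qquad z\in\Sigma_\beta .
\]
Choose $r>\sigma$ with $r|\cos\alpha|>2\ell$, and let $F=\partial\Omega\cap\{|t|\le r\}$. The rest of the contour contributes $O(e^{-nr|\cos\alpha|})$ uniformly on $\Sigma_\beta$, which is exponentially smaller than $\rho_\beta^n$. By Proposition~\ref{prop:equilibrium}, Theorem~\ref{thm:GR} applies with $E=\Sigma_\beta$, $\Phi(t)=t$, $\lambda=\nu$ and $\ell_0=\ell$.
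\end{proof}

\section{Pole rigidity: from a three-term identity to the equilibrium law}\label{sec:rigidity}

The link between the approximant and the geometry is the trivial identity
\[
 R_n=(R_n-e^{-nz})+e^{-nz}.
\]
No term of it can be exponentially larger than both of the others. The argument has three steps.
\begin{center}
\begin{tabular}{@{}p{.2\linewidth}p{.74\linewidth}@{}}
\toprule
Step & Outcome\\
\midrule
Glue & Three subharmonic functions related in this way combine into one (Lemma~\ref{lem:glue}).\\[2pt]
Maximize & The potential of the poles asymptotically dominates $G$ (Theorem~\ref{thm:domination}).\\[2pt]
Compare masses & The only measure of mass at most one whose potential dominates $G$ is $\nu$ (Lemma~\ref{lem:mass}).\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Gluing three subharmonic functions}

Call a triple $A,B,C\in[-\infty,\infty)$ \emph{balanced} if each member is at most the maximum of the other two. For a balanced triple and $t\ge0$,
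\begin{equation}\label{eq:exchange}
 \max\{A+t,\,B-t\}=\max\{A+t,\,C-t\}.
\end{equation}
Indeed, $B-t\le\max\{A-t,C-t\}\le\max\{A+t,C-t\}$, and $B$ and $C$ can be interchanged. The same rule holds for every permutation of the triple.

\begin{lemma}[Gluing]\label{lem:glue}
Let $A,B,C$ be subharmonic in $D$ and balanced at every point. Then
\[
 M=\begin{cases}
 \max\{C+P,\ A-P\}&\text{in }D\setminus\Omega,\\
 \max\{C+P,\ B-P\}&\text{in }\Omega
 \end{cases}
\]
is subharmonic in $D\setminus\{a_\pm\}$.
\end{lemma}

\begin{proof}
The function $P$ is harmonic off $\Gamma$, so only the points of $\partial\Omega$ need attention.

Near a point of one of the rays, $P$ is harmonic and positive. By \eqref{eq:exchange} the two formulas for $M$ agree there, and each of them is subharmonic.

Near a point of the open arc, use Proposition~\ref{prop:equilibrium}(d). Outside $\Omega$ we have $H\ge0$ and $P=-H$, so \eqref{eq:exchange} gives
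\[
 M=\max\{A+H,\ C-H\}=\max\{A+H,\ B-H\}.
\]
In $\Omega$ we have $H<0$ and $P=H$, so
\[
 M=\max\{B-H,\ C+H\}=\max\{B-H,\ A+H\}.
\]
Thus $M=\max\{A+H,B-H\}$ in a full neighborhood of the point, and this function is subharmonic.
\end{proof}

\subsection{Domination of the equilibrium potential}

We apply the lemma to the three terms of the identity, after cancelling the poles. From now on $n$ runs through an arbitrary infinite set of positive integers.

\begin{theorem}[Domination]\label{thm:domination}
Let $R_n$ be rational functions of any degrees, without poles in $\Sigma_\beta$, such that
\begin{equation}\label{eq:accuracy}
 \limsup_{n\to\infty}\|e^{-nz}-R_n\|^{1/n}\le\rho_\beta .
\end{equation}
Then the measures \eqref{eq:mun} satisfy $\liminf_{n\to\infty}G^{\mu_n}(z)\ge G(z)$ for every $z\in D\setminus\{a_\pm\}$.
\end{theorem}

\begin{proof}
Write $e_n=\|e^{-nz}-R_n\|$. We may assume that $e_n\le1$.

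\emph{The three functions.} For each pole $p$ of $R_n$, take a conformal map of $D$ onto the unit disk that vanishes at $p$. Let $b_n$ be the product of these maps, with multiplicity. Then $|b_n|=\exp(-nG^{\mu_n})\le1$, and
\[
 X_n=b_n(R_n-e^{-nz}),\qquad Y_n=b_nR_n,\qquad Z_n=b_ne^{-nz}
\]
are holomorphic in $D$, with $Y_n=X_n+Z_n$. Since $|R_n|\le2$ on $\Sigma_\beta$, including at infinity, the maximum principle gives $|Y_n|\le2$ in $D$. Also $|Z_n|\le e^{-n\Rea z}$, and so $|X_n|\le2+e^{-n\Rea z}$. By (P1), the functions
\[
 A=\Bigl(\limsup\tfrac1n\log|X_n|\Bigr)^*,\quad
 B=\Bigl(\limsup\tfrac1n\log|Y_n|\Bigr)^*,\quad
 C=\Bigl(\limsup\tfrac1n\log|Z_n|\Bigr)^*
\]
are subharmonic in $D$. They satisfy
\begin{equation}\label{eq:bounds}
 A\le\max\{0,-\Rea z\},\qquad B\le0,\qquad C\le-\Rea z .
\end{equation}
Each of $|X_n|,|Y_n|,|Z_n|$ is at most twice the larger of the other two. Upper limits and regularization both commute with the maximum of two functions, so $A,B,C$ are balanced everywhere.

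\emph{The boundary estimate.} Fix a finite point $\zeta\in\partial D$ and a radius $r>|\zeta|$. In the circular sector $D\cap\{|z|<r\}$, let $\varpi$ be the harmonic measure of the circular part of the boundary. We have $|X_n|\le3e^{nr}$ in this sector, and $\limsup|X_n|\le e_n$ at its straight sides. The two-constants theorem and \eqref{eq:accuracy} give $A\le-2\ell(1-\varpi)+r\varpi$. Since $\varpi\to0$ at $\zeta$,
\begin{equation}\label{eq:boundary}
 \limsup_{z\to\zeta}A(z)\le-2\ell .
\end{equation}

\emph{The maximum principle.} By Lemma~\ref{lem:glue}, $\Psi=M+\varphi+\ell$ is subharmonic in $D\setminus\{a_\pm\}$. Substituting $P=G+\varphi-\ell$, we find
\[
 \Psi=\begin{cases}
 \max\{C+\Rea z+G,\ A+2\ell-G\}&\text{in }D\setminus\Omega,\\
 \max\{C+\Rea z+G,\ B+2\ell-G\}&\text{in }\Omega.
 \end{cases}
\]
By \eqref{eq:bounds}, the first entry is at most $G$. The second is at most $2\ell+\sigma$, because $G\ge0$ and $\Rea z\ge-\sigma$ outside $\Omega$. So $\Psi$ is bounded above. Each finite point of $\partial D$ has a neighborhood that misses $\Omega$, and $G$ tends to zero at that point. By \eqref{eq:boundary}, $\limsup\Psi\le0$ there. The only remaining boundary points are $a_\pm$ and $\infty$, so (P2) gives $\Psi\le0$.

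In particular, $C+\Rea z+G\le0$. Since $C\ge-\Rea z-\liminf G^{\mu_n}$, this is the assertion.
\end{proof}

\subsection{Comparison of masses}

The degree has played no part so far. It enters through the following lemma.

\begin{lemma}[Equality from domination]\label{lem:mass}
If $\mu$ is a positive measure on $D$ with $|\mu|\le1$ and $G^\mu\ge G$, then $\mu=\nu$.
\end{lemma}

\begin{proof}
By conformal invariance we may take $D$ to be the unit disk. Choose $r<1$ with $\Gamma\subset\{|z|<r\}$. The mean of $g(\cdot,t)$ over the circle $|z|=r$ is $-\log\max\{r,|t|\}$. Hence the mean of $G^\mu-G$ over this circle is at most $(|\mu|-1)\log(1/r)\le0$. So the nonnegative function $G^\mu-G$ vanishes at some point of the circle. It is superharmonic in the connected set $D\setminus\Gamma$, and therefore vanishes throughout that set. As $\Gamma$ has zero area, taking Laplacians gives $\mu=\nu$.
\end{proof}

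\begin{proposition}[The limit of the poles]\label{prop:limit}
If $R_n\in\RR_n(\Sigma_\beta)$ satisfy \eqref{eq:accuracy}, then $\mu_n\weakto\nu$ on $\Chat$.
\end{proposition}

\begin{proof}
Since $|\mu_n|\le1$, it suffices to show that every subsequential weak limit $\widetilde\mu$ on $\Chat$ equals $\nu$. Pass to such a subsequence, and let $\mu$ be the restriction of $\widetilde\mu$ to $D$.

Let $V\subset D$ be a closed disk, and let $dS$ denote area. The function $t\mapsto\int_Vg(z,t)\,dS(z)$, extended by zero to $\Sigma_\beta$, is continuous on $\Chat$. Theorem~\ref{thm:domination} and Fatou's lemma therefore give
\[
 \int_VG\,dS\le\lim_{n\to\infty}\int_VG^{\mu_n}\,dS=\int_VG^\mu\,dS .
\]
The mean of $G^\mu$ over $V$ is at most its value at the center, and $G$ is continuous. Shrinking $V$ yields $G\le G^\mu$ in $D$. By Lemma~\ref{lem:mass}, $\mu=\nu$. Since $|\widetilde\mu|\le1=|\nu|$, the measure $\widetilde\mu$ has no mass outside $D$.
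\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The arc and the measure are supplied by Lemma~\ref{lem:arc} and Proposition~\ref{prop:equilibrium}. If $r_n$ is root-optimal, then $R_n(z)=r_n(nz/h)$ satisfies \eqref{eq:accuracy}, and Proposition~\ref{prop:limit} gives \eqref{eq:main}. Best approximants are root-optimal by Corollary~\ref{cor:rate}.
\end{proof}

\section{Consequences}\label{sec:consequences}

In \cite{XZ}, the use of the full degree and the absence of boundary mass are deduced from the optimal rate and prepare the rigidity argument. Here they follow from it, as does the lower bound for the rate. Neither statement below uses Theorem~\ref{thm:GR}. In both, $0\le\beta<\pi$ and $h>0$ are fixed.

\begin{corollary}[Number and location of the poles]
Let $r_n$ be root-optimal, and let $N$ be any neighborhood of $\Gamma_\beta$. Then $n-o(n)$ poles $p$ of $r_n$ satisfy $hp/n\in N$. In particular, the reduced denominator of $r_n$ has degree $n-o(n)$.
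\end{corollary}

\begin{proof}
We may take $N$ open. Then Proposition~\ref{prop:limit} gives $\liminf\mu_n(N)\ge\nu(N)=1$, while $|\mu_n|\le1$.
\end{proof}

\begin{corollary}[The lower bound for the rate]
We have $\liminf_{n\to\infty}\eps_n(\beta;h)^{1/n}\ge\rho_\beta$.
\end{corollary}

\begin{proof}
Otherwise there are $\delta>0$ and, for infinitely many $d$, functions $r_d\in\RR_d(\Sigma_\beta)$ with $\|f_h-r_d\|\le\rho_\beta^{(1+\delta)d}$. Put $n=\lfloor(1+\delta)d\rfloor$ and $R_n(z)=r_d(nz/h)$. These functions satisfy \eqref{eq:accuracy}, but $|\mu_n|\le d/n\to1/(1+\delta)<1$. This contradicts Proposition~\ref{prop:limit}.
\end{proof}

\section{Conclusions}

For every opening $0\le\beta<\pi$, the pole law rests on two facts. The equilibrium arc is the zero set, on each ray it meets, of a function that is monotone between the vertex and a fixed circle. Across that arc, the S-property is exactly what allows the approximant, the target and the error to be combined into one subharmonic function. The maximum principle then bounds the potential of the poles from below, and a total mass of at most one leaves only the equilibrium measure.

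The argument is one-sided. It shows what an accurate approximant must look like, but it does not construct one. For the existence of root-optimal sequences we rely, as \cite{XZ} does, on the theorem of Gonchar and Rakhmanov.

\end{document}
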